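# Minimax Rates for Sparse Federated Transfer Learning with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sites that do not trust a coordinating server must privatise everything they send, and it has been unclear how much of the benefit of sparsity survives. We determine, up to logarithmic factors, the minimax rate of $s$-sparse linear regression in $d$ dimensions in the federated transfer learning model of Li, Tian, Feng and Yu. The result covers all $1\le s\le d$, unequal sample sizes and heterogeneous sources. For $M$ identical sites with $n$ records each and privacy level $\epsilon$, the $\ell_2$ rate is
$$
\sqrt{\frac{s}{Mn}}+\frac{s}{n\epsilon\sqrt M}+\min\Big\{\sqrt{\frac sn},\ \frac{\sqrt{sd}}{n\epsilon\sqrt M}\Big\}.
$$
The upper bound is attained in polynomial time and improves the earlier one by a factor as large as $\sqrt M$. The lower bound allows arbitrary interaction and reuse of records. This answers the question of whether the factor $\sqrt{sd}$ can be replaced by $s$. In general it cannot, but it can when the non-zero coefficients exceed $n^{-1/2}$ by a polylogarithmic factor.

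## 1 Introduction

Institutions holding related data sets can often estimate a model better together than alone. If there is no trusted curator, each must make its own messages differentially private (DP). Li et al. (2024) studied this constraint, called federated differential privacy (FDP), for the task of improving estimation at one target site. They found the minimax rate of low-dimensional linear regression up to logarithmic factors.

For sparse regression they proved an upper bound only. With $M$ identical sites it is, ignoring logarithms,
$$
\Big(\sqrt{\frac sn}+\frac{s}{n\epsilon}\Big)\wedge\Big(\sqrt{\frac{s}{Mn}}+\frac{\sqrt{sd}}{n\epsilon\sqrt M}\Big). \tag{1}
$$
This promises no gain from collaboration until $M$ exceeds $d/s$. Their Appendix E.1 asks whether $\sqrt{sd}$ can be reduced to $s$, and conjectures that it can under additional assumptions, such as those used for consistent variable selection. We find the minimax rate in Section 2 and prove a form of the conjecture in Section 3. Proofs are in the Appendices.

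### 1.1 Federated transfer learning

Site $0$ is the target and sites $1,\dots,K$ are sources, with $K\ge1$. Site $k$ holds a data set $D_k$ of $n_k$ i.i.d. records $(X,Y)$ satisfying
$$
Y=X^\top\beta^{(k)}+\xi .
$$
The data sets are independent. Here $X\in\mathbb R^d$ is centred with covariance $\Sigma_k$, and $\xi$ is centred and independent of $X$. For a fixed constant $L\ge2$ we assume
$$
L^{-1}I\preceq\Sigma_k\preceq LI,\qquad \sup_{\|u\|_2=1}\|u^\top X\|_{\psi_2}\le L,\qquad \|\xi\|_{\psi_2}\le L .
$$
The laws of $X$ and $\xi$ are unknown and may vary with $k$. The target parameter $\beta=\beta^{(0)}$ satisfies $\|\beta\|_0\le s$ and $\|\beta\|_2\le L$. Source parameters need be neither sparse nor bounded.

For $\mathcal A\subseteq[K]$ and $h\ge0$, let $\mathcal P(\mathcal A,h)$ be the class of such models in which $\|\beta^{(k)}-\beta\|_2\le h$ for $k\in\mathcal A$ and $\|\beta^{(k)}-\beta\|_2>h$ for the other sources. Put $\mathcal A_0=\mathcal A\cup\{0\}$ and $N=\sum_{k=0}^Kn_k$.

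### 1.2 Privacy framework

Throughout, $\epsilon\in(0,1)$, $\delta\in(0,1/2]$, and messages take values in standard Borel spaces. A kernel $Q$ is $(\epsilon,\delta)$-DP if $Q(E\mid D)\le e^\epsilon Q(E\mid D')+\delta$ for every event $E$ and all $D,D'$ differing in one record.

**Definition 1** (FDP; Li et al., 2024). Each $D_k$ is divided beforehand into disjoint batches, one per round. In each round, each site publishes a message based on its current batch and the messages of earlier rounds. For every fixed history, this message is $(\epsilon,\delta)$-DP in the batch. We write $\mathcal Q$ for this class of protocols.

Our lower bounds hold for a larger class.

**Definition 2** (Fully interactive FDP). At each of finitely many steps, a site chosen on the basis of earlier messages publishes a message based on those messages and its entire data set. Only the complete transcript $Z$ is required to be $(\epsilon,\delta)$-DP. We write $\mathcal Q^{\rm full}$ for this class.

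Under Definition 1 a record enters only one kernel, and what follows is post-processing. Hence $\mathcal Q\subseteq\mathcal Q^{\rm full}$.

### 1.3 Minimax risk under FDP constraints

For a class $\mathcal Q'$ of protocols, the quantity of interest is
$$
\mathfrak M(\mathcal Q')=\inf_{Q\in\mathcal Q'}\ \inf_{\hat\beta}\ \sup_{P\in\mathcal P(\mathcal A,h)}\mathbb E\|\hat\beta(Z)-\beta\|_2 .
$$
For a set $\mathcal B$ of sites, let $\mathcal B_\nu=\{k\in\mathcal B:n_k\ge\nu\}$. With the convention $1/0=\infty$, define
$$
\Phi_\epsilon(\mathcal B,m)=\sqrt{\frac{s}{\sum_{k\in\mathcal B}\{n_k\wedge (n_k^2\epsilon^2/m)\}}},\qquad
\Psi_\epsilon(\mathcal B)=\Phi_\epsilon(\mathcal B,d)\wedge\min_{\nu>0}\Big\{\sqrt{\frac s\nu}+\Phi_\epsilon(\mathcal B_\nu,s)\Big\}. \tag{2}
$$
The minimum is attained at one of the sample sizes. Enlarging $\mathcal B$ cannot increase $\Psi_\epsilon(\mathcal B)$. Also $\Psi_\epsilon(\mathcal B)\ge\Phi_\epsilon(\mathcal B,s)$, with equality if $s=d$, and
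$$
\Psi_\epsilon(\{0\})\asymp\Phi_\epsilon(\{0\},s)\asymp\sqrt{\frac{s}{n_0}}+\frac{s}{n_0\epsilon}.
$$

### 1.4 Contributions

We prove that, for polynomially small $\delta$ and at least logarithmic local sample sizes, the minimax rate is
$$
\mathcal R^*=1\wedge\Psi_\epsilon(\{0\})\wedge\{h+\Psi_\epsilon(\mathcal A_0)\} \tag{3}
$$
up to logarithmic factors. The case $s=d$ is the low-dimensional rate of Li et al. (2024, Theorems 3 and 4). Table 1 shows the four regimes for equal sample sizes.

| Regime | Minimax rate |
|---|---|
| $Mn\epsilon^2\le s$ | $s/(n\epsilon\sqrt M)$ |
| $s\le Mn\epsilon^2\le d$ | $\sqrt{s/n}$ |
| $d\le Mn\epsilon^2\le Md$ | $\sqrt{sd}/(n\epsilon\sqrt M)$ |
| $Md\le Mn\epsilon^2$ | $\sqrt{s/(Mn)}$ |

*Table 1. Rates for $n_k=n$, $h=0$ and $M=|\mathcal A_0|$, up to logarithms and truncation at one.*

The first row shows that additional sites reduce the cost of privacy even when $M\ll d/s$. For example, if $s=n^{1/4}$, $\epsilon=n^{-5/8}$, $M=n^{1/2}$ and $d=n$, then (1) is $n^{-1/8}$, whereas the minimax rate is $n^{-3/8}$.

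The second row is a plateau. Once the error reaches what one site could achieve without privacy, further sites bring at most a logarithmic gain until $Mn\epsilon^2$ reaches $d$. Section 3 gives the height of this plateau up to constants when $d$ is large, and shows that it is caused by weak coefficients.

### 1.5 Related work

Sparse regression under central DP was studied by Cai, Wang and Zhang (2021, 2023). Under FDP, the lower bounds of Li et al. (2024), Cai, Chakraborty and Vuursteen (2024), Xue et al. (2024) and Auddy et al. (2026) use the van Trees inequality. Applied on a fixed support, that method does not capture the cost of finding the support.

Polynomial dependence on $d$ is known under local DP (Duchi and Rogers, 2019; Zhu et al., 2024). Kent et al. (2024), Ma et al. (2024) and Zhang et al. (2026) show that it can disappear when each user has many observations. They protect a user's whole sample, in the local or shuffled model, so their rates differ from ours.

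For sparse means, Zhang, Nakada and Zhang (2024) state a squared-error lower bound $\min\{s/n,\ sd/(Mn\epsilon^2)\}$. It has the shape of our last term, but with $n$ in place of $n^2$. That dependence cannot hold in general when single records are protected: for $d=1$, small fixed $\epsilon$ and large $M,n$, averaging Laplace-perturbed site means does better.

Several of our ingredients have precedents.

- The plateau parallels the bound of Braverman et al. (2016) for sparse means under communication constraints. We use the same factorisation of interactive transcripts.
- Sparse priors in an Assouad-type argument appear in Acharya et al. (2023), and Fisher information bounds for interactive private protocols in Barnes et al. (2020). Lemma 11 adapts the score attack of Cai, Wang and Zhang (2023).
- Our algorithm builds on the federated gradient method and detection step of Li et al. (2024), and on the hard-thresholding analysis of Jain et al. (2014).
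- Soft thresholding to a prescribed sparsity is studied without privacy by Liu and Barber (2020). The smoothed votes of Ng et al. (2026) also use continuity to control sensitivity. Ndaoud (2019) shows that strong coefficients improve non-private sparse estimation rates.

### 1.6 Notation

We write $[d]=\{1,\dots,d\}$, and $\wedge,\vee$ for minimum and maximum. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $L$ and on the exponent $\omega$ introduced in Theorem 2.

For $v\in\mathbb R^d$, let $|v|_{(j)}$ be its $j$th largest absolute entry, with $|v|_{(d+1)}=0$. The norm $\|v\|_{(m)}=\max_{|S|\le m}\|v_S\|_2$ has the property that $\|v\|_{(m)}/\sqrt m$ is non-increasing in $m$. The map $H_m$ keeps $m\wedge d$ entries of largest magnitude, and $\Pi_L$ projects onto the Euclidean ball of radius $L$. Soft thresholding outside a set $S$ is defined by
$$
\mathrm{ST}_S(v,\tau)_j=\begin{cases}v_j,&j\in S,\\ \operatorname{sign}(v_j)(|v_j|-\tau)_+,&j\notin S.\end{cases}
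$$

## 2 Sparse Linear Regression

### 2.1 Federated private sparse linear regression

An average of $b$ gradients with bounded coordinates has $\ell_2$ sensitivity of order $\sqrt d/b$. This produces the $\sqrt d$ in (1). Keeping only the largest entries is unstable, since one record can change which entries are kept.

We instead soft-threshold the average at its own $(m+1)$th largest magnitude. The result is sparse and varies continuously, and its sensitivity is of order $\sqrt m/b$ on every data set. Each site then adds noise to all $d$ coordinates. It never has to select a support privately, because the server selects after the noise has been averaged.

For a failure probability $\eta\in(0,1/2]$, put
$$
\ell=\log\frac{Nd}{\eta},\qquad \tilde\epsilon=\frac{\epsilon}{\ell\sqrt{\log(2/\delta)}},\qquad r(\mathcal B)=\sqrt\ell\,\Psi_{\tilde\epsilon}(\mathcal B),\qquad r_0=r(\{0\}).
$$
The tuning parameters are
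$$
T=\lceil2L^2\log N\rceil,\quad s'=\lceil4L^4s\rceil,\quad m_0=d\wedge\lceil512L^4s'\rceil,\quad R=C_1\ell,\quad \iota_t=(T-t)^2\wedge T .
$$
The constants $C_1,\dots,C_5,\pi_0,y_0$ depend only on $L$ and are fixed in the proofs. The *clipped gradient* of a batch at $\gamma$ is the batch average of the vectors $X(X^\top\gamma-Y)$, with every coordinate first clipped to $[-R,R]$.

> **Algorithm 1. Federated regression with soft-thresholded gradients**
>
> **Input:** a non-empty set $\mathcal B$ of sites and $m\in\{m_0,d\}$.
>
> Set $\beta^0=0$, $\underline n=\min_{k\in\mathcal B}n_k$, $u_k=n_k\wedge(n_k^2\tilde\epsilon^2/m)$ and $w_k=u_k/\sum_{k'\in\mathcal B}u_{k'}$.
>
> For $t=0,\dots,T-1$, with $S^t=\operatorname{supp}(\beta^t)$:
>
> 1. Each $k\in\mathcal B$ computes the clipped gradient $g_k$ at $\beta^t$ on a new batch of size $b_k^t=\lceil n_k/(32\iota_t)\rceil$.
> 2. With an independent $W_k^t\sim N(0,I_d)$, it publishes
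> $$Z_k^t=\mathrm{ST}_{S^t}\big(g_k,|g_k|_{(m+1)}\big)+\sigma_k^tW_k^t,\qquad \sigma_k^t=\frac{10R\sqrt{m\log(2/\delta)}}{b_k^t\epsilon}.$$
> 3. With $\tau_t=C_2\iota_t\sqrt{\ell/\underline n}\,\mathbf 1\{m<d\}$, the server sets
> $$\beta^{t+1}=\Pi_LH_{s'}\Big\{\beta^t-L^{-1}\mathrm{ST}_{S^t}\Big(\sum_{k\in\mathcal B}w_kZ_k^t,\ \tau_t\Big)\Big\}.$$
>
> **Output:** $\beta^T$.

Since $\sum_t1/\iota_t<3$, a site with $n_k\ge8T$ uses at most a quarter of its records. The *tuned version on $\mathcal B$* takes input $(\mathcal B,d)$ if the first term in (2) attains $\Psi_{\tilde\epsilon}(\mathcal B)$. Otherwise it takes input $(\mathcal B_\nu,m_0)$ for a minimising $\nu$.

The next algorithm does not know $\mathcal A$ or $h$. It estimates the discrepancies
$$
\Delta_k=\|\Sigma_k(\beta^{(k)}-\beta)\|_{(s)}\le L\|\beta^{(k)}-\beta\|_2 .
$$

> **Algorithm 2. Transfer with detection of informative sources**
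>
> Each site sets aside three disjoint parts of size $b_k=\lfloor n_k/4\rfloor$.
>
> 1. Run the tuned version on $\{0\}$ using the target's first part. Call the output $\tilde\beta$.
> 2. Each source publishes $\hat p_k$, the fraction of its first part with $|Y|>y_0$, plus Laplace noise of scale $1/(b_k\epsilon)$.
> 3. Each source computes the clipped gradient $g_k$ at $\tilde\beta$ on its second part. It publishes $\hat\Delta_k$, equal to $\|g_k\|_{(s)}$ plus centred Gaussian noise of standard deviation $3R\sqrt{s\log(2/\delta)}/(b_k\epsilon)$.
> 4. Set $\hat{\mathcal A}=\{k\in[K]:\hat p_k\le\pi_0/2,\ \hat\Delta_k\le C_3r_0\}$.
> 5. Run the tuned version on $\hat{\mathcal A}\cup\{0\}$ using the third parts, and return its output $\hat\beta$.

**Theorem 1.** *Suppose that $n_k\ge n_0/L$ and $n_k\epsilon\ge C\ell$ for all $k\ge0$, with $C$ sufficiently large. Then Algorithm 2 belongs to $\mathcal Q$, and with probability at least $1-\eta$ the following hold.*

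*(i) Whatever the source parameters, $\|\hat\beta-\beta\|_2\lesssim1\wedge r_0$.*

*(ii) If the model belongs to $\mathcal P(\mathcal A,h)$ and*
$$
\Delta_k>C_4r_0\quad\text{for all }k\in[K]\setminus\mathcal A, \tag{4}
$$
*then*
$$
\|\hat\beta-\beta\|_2\lesssim1\wedge r_0\wedge\{h+r(\mathcal A_0)\}.
$$

Two remarks compare this with Li et al. (2024).

- **Separation.** Suppose that $\beta^{(k)}$ is within $\|x\|_2/(2L^2)$ of an $s$-sparse vector, where $x=\beta^{(k)}-\beta$. This is the form of their Assumption 2(ii), and it is automatic when $s=d$. Some $2s$-sparse $y$ then satisfies $\|x-y\|_2\le\|x\|_2/(2L^2)$, so
$$\|x\|_2^2/(2L)\le y^\top\Sigma_kx\le2\|x\|_2\Delta_k .$$
Thus (4) follows from $\ell_2$ separation at the target-only rate, as assumed there.

- **Other conditions.** Their $\ell_1$ conditions on the contrasts and their $\sqrt{ds}$ sample-size condition are not needed. When $\log N\lesssim\log(n_0d)$, our bound is also no larger in order than their Theorem 5 with logarithms included.

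### 2.2 Optimality and minimax lower bound

**Theorem 2.** *Fix $\omega\in(0,1]$ and put $d_*=d\wedge(s\vee\lceil N\epsilon^2\rceil)$. Suppose that $\delta\le(\epsilon^2/d_*)^{1+\omega}$ and $\min_kn_k\ge\log(ed_*)$. Then, for every $\mathcal A$ and $h$,*
$$
\mathfrak M(\mathcal Q^{\rm full})\gtrsim\Big[1\wedge\Psi_\epsilon(\{0\})\wedge\{h+\Phi_\epsilon(\mathcal A_0,s)\}\Big]+\frac{1\wedge\Psi_\epsilon(\mathcal A_0)}{\sqrt{\log(ed_*)}} .
$$
*The bound holds already for standard Gaussian designs, Gaussian noise of variance in $[3/4,1]$, and $s$-sparse source parameters satisfying (4).*

The second term contains the cost of finding the support. The condition on $\delta$ stops tightening once $d$ exceeds $s\vee\lceil N\epsilon^2\rceil$.

**Corollary 3.** *Suppose that $\delta\le(\epsilon^2/d_*)^{1+\omega}$ and $\min_kn_k\ge C\log(Nd)$, with $C$ sufficiently large. Then, for all $1\le s\le d$, $\mathcal A\subseteq[K]$ and $h\ge0$,*
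$$
\frac{\mathcal R^*}{\sqrt{\log(ed_*)}}\lesssim\mathfrak M(\mathcal Q^{\rm full})\le\mathfrak M(\mathcal Q)\lesssim\mathcal R^*\log^{3/2}(Nd)\log^{1/2}(2/\delta).
$$

The corollary needs neither (4) nor an ordering of the sample sizes. Those conditions are used only to adapt to unknown $(\mathcal A,h)$. It also shows that reusing records can improve on Definition 1 by at most logarithmic factors.

Formula (2) has a simple interpretation. Consider coefficients of size $a$. A site with $n_ka^2\gg1$ can locate them in its own data, so it spreads its privacy budget over about $s$ coordinates. A site with $n_ka^2\ll1$ must spread its budget over all $d$. Proposition 7 makes this precise when both kinds of site take part in one protocol.

## 3 Extensions

### 3.1 Strong coefficients

The bias of Algorithm 1 is governed by the number of weak coefficients,
$$
s_{\rm w}=\#\{j:0<|\beta_j|<C_5\ell^{3/2}/\sqrt{n_0}\}.
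$$

**Theorem 4.** *In Step 5 of Algorithm 2, run Algorithm 1 with input $(\hat{\mathcal A}\cup\{0\},m_0)$. Under the conditions of Theorem 1(ii), the procedure belongs to $\mathcal Q$, and with probability at least $1-\eta$,*
$$
\|\hat\beta-\beta\|_2\lesssim r_0\wedge\Big\{h+\sqrt\ell\,\Phi_{\tilde\epsilon}(\mathcal A_0,s)+\sqrt{\frac{s_{\rm w}\ell}{n_0}}\Big\}.
$$

For $s_{\rm w}=0$ and equal sample sizes, the expression in braces is $h+\sqrt{s/(Mn)}+s/(n\epsilon\sqrt M)$ up to logarithms. This is the rate conjectured by Li et al. (2024). No irrepresentable condition is needed, and the algorithm is not told $s_{\rm w}$. The required signal strength does not depend on $\epsilon$.

### 3.2 The height of the plateau

When $d$ is large, the logarithmic gap closes.

**Theorem 5.** *Let $n_k=n$ for all $k$, $\mathcal A=[K]$ and $h=0$. Suppose that, for some $\omega\in(0,1]$ and sufficiently large $C$,*
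$$
d\ge N^{1+\omega},\qquad \delta\le(\epsilon^2/d)^{1+\omega},\qquad n\ge Cs\log d,\qquad N\epsilon^2\ge s\log^2(d)\log(2/\delta).
$$
*Then*
$$
\mathfrak M(\mathcal Q^{\rm full})\asymp\mathfrak M(\mathcal Q)\asymp\sqrt{\frac{s\log d}{n}} .
$$
*For a small constant $c$, the lower bound holds even if every non-zero coefficient equals $c\sqrt{\log(d)/n}$.*

In particular, the signal threshold in Theorem 4 cannot be lowered by more than a logarithmic factor.

## 4 Conclusion

Formula (3) describes private federated transfer learning for linear regression at every sparsity level. Additional sites first remove the cost of privacy. Going below the non-private error of a single site requires strong coefficients or, up to logarithms, $Mn\epsilon^2\gtrsim d$.

Some questions remain. The logarithmic factors in Corollary 3 are not matched in general, and the algorithms take $s$ and $L$ as inputs. We also have not determined the best adaptive rate when (4) fails.

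# Appendices

We use two standard results.

**Noise addition** (Dwork and Roth, 2014, Theorems 3.6 and A.1). A statistic with $\ell_2$ sensitivity $\Delta$ becomes $(\epsilon,\delta)$-DP on adding independent Gaussian noise of standard deviation at least $\Delta\sqrt{2\log(2/\delta)}/\epsilon$ to each coordinate. For a scalar statistic, Laplace noise of scale $\Delta/\epsilon$ suffices.

**Bernstein's inequality** (Vershynin, 2018, Theorem 2.8.2). For independent centred $V_i$ with $\|V_i\|_{\psi_1}\lesssim1$, we have $|\sum_ia_iV_i|\lesssim\|a\|_2\sqrt x+\|a\|_\infty x$ with probability at least $1-2e^{-x}$.

## A Technical Details of Section 2

### A.1 Proofs of results in Section 2

#### A.1.1 Proof of Theorem 1

We first fix the screening constants. At site $k$, we have $\mathbb EY^2\ge\|\beta^{(k)}\|_2^2/L$ and $\|Y\|_{\psi_2}\le L(1+\|\beta^{(k)}\|_2)$. By the Paley–Zygmund inequality, there is $\pi_0>0$ such that
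$$
\mathbb P\{Y^2>\|\beta^{(k)}\|_2^2/(2L)\}\ge\pi_0\quad\text{whenever }\|\beta^{(k)}\|_2\ge1 .
$$
Choose $y_0$ so that $p_k=\mathbb P(|Y|>y_0)\le\pi_0/4$ whenever $\|\beta^{(k)}\|_2\le2L$. Put $B=2L\vee(\sqrt{2L}\,y_0)$. Then $\|\beta^{(k)}\|_2>B$ implies $p_k\ge\pi_0$.

The following result is proved in Section A.2.1.

**Proposition 6.** *Suppose that $n_k\ge C\ell$ and $\|\beta^{(k)}\|_2\le B$ for $k\in\mathcal B$. Let $\mu=32LC_2T\sqrt{\ell/\underline n}$ and $s_\mu=\#\{j:0<|\beta_j|<\mu\}$. With probability at least $1-\eta/4$, Algorithm 1 satisfies*
$$
\|\beta^T-\beta\|_2\lesssim\max_{k\in\mathcal B}\Delta_k+\sqrt\ell\,\Phi_{\tilde\epsilon}(\mathcal B,m)+\mathbf 1\{m<d\}\sqrt{\frac{s_\mu\ell}{\underline n}} .
$$
*In particular, the tuned version on $\mathcal B$ has error $\lesssim\max_{k\in\mathcal B}\Delta_k+r(\mathcal B)$.*

**Privacy.** Replacing a record changes a clipped gradient on $b$ records by at most $2R/b$ in $\ell_\infty$. Since $|S^t|\le m$, Lemma 8 bounds the $\ell_2$ sensitivity in Algorithm 1 by $4R\sqrt{3m}/b_k^t$. The noise suffices because $4\sqrt6<10$. The statistics in Steps 2 and 3 of Algorithm 2 have sensitivities at most $1/b_k$ and $2R\sqrt s/b_k$.

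All batches are disjoint and fixed beforehand. An idle site sends a constant. If its batch is required to be non-empty, it can use one record from the unused quarter. Hence the protocol belongs to $\mathcal Q$.

**Detection.** Each of the following events has probability at least $1-\eta/4$.

1. We have $\|\tilde\beta-\beta\|_2\lesssim r_0$, by Proposition 6.
2. We have $|\hat p_k-p_k|\le\pi_0/4$ for every source, by Hoeffding's inequality, the Laplace tail and $n_k\epsilon\ge C\ell$.
3. For every source with $\|\beta^{(k)}\|_2\le B$, no clipping occurs in Step 3,
$$\|g_k-\Sigma_k(\tilde\beta-\beta^{(k)})\|_\infty\lesssim\sqrt{\ell/n_k},$$
and the added noise has magnitude $\lesssim\sqrt{s\ell}/(n_k\tilde\epsilon)$. This follows by conditioning on $\tilde\beta$, exactly as in Step 1 of the proof of Proposition 6.

On their intersection, the triangle inequality and $n_k\ge n_0/L$ give $|\hat\Delta_k-\Delta_k|\le C'r_0$ whenever $\|\beta^{(k)}\|_2\le B$. Set $C_3=C'+L$ and $C_4=C_3+C'$. Every selected source then satisfies $\|\beta^{(k)}\|_2\le B$ and $\Delta_k\le C_4r_0$.

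**Estimation.** The third parts are independent of $\hat{\mathcal A}$. Outside a further event of probability $\eta/4$, Proposition 6 gives
$$
\|\hat\beta-\beta\|_2\lesssim\max_{k\in\hat{\mathcal A}\cup\{0\}}\Delta_k+r(\hat{\mathcal A}\cup\{0\})\lesssim r_0 . \tag{5}
$$
The error never exceeds $2L$. This proves (i), and also (ii) when $h>1\wedge r_0$.

If $h\le1\wedge r_0$, each $k\in\mathcal A$ has $\|\beta^{(k)}\|_2\le2L$ and $\Delta_k\le Lr_0$, so it is selected. Condition (4) excludes all other sources. Thus $\hat{\mathcal A}=\mathcal A$, and the first inequality in (5) completes (ii). ∎

#### A.1.2 Proof of Theorem 2

For $\|\theta\|_2<1$, let $P_\theta$ be the law
$$
X\sim N(0,I_d),\qquad Y\mid X\sim N(X^\top\theta,\ 1-\|\theta\|_2^2).
$$
The noise variance is chosen so that the marginal law of $Y$ does not depend on $\theta$. The next result is proved in Section A.2.2.

**Proposition 7.** *There are $c_0\in(0,1/4]$ and $C_0$, depending only on $\omega$, with the following property. Let $p$ be an integer with $s\le p\le d$, let $\lambda=\log(ep)$, and assume $\delta\le(\epsilon^2/p)^{1+\omega}$. Suppose that each site $k\in\mathcal B$ holds $n_k\ge\lambda$ records from $P_\theta$, and that the laws at other sites do not depend on $\theta$. For $a>0$, put*
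$$
d_k=p\exp(-C_0a\sqrt{n_k\lambda}).
$$
*If*
$$
sa^2\le c_0\qquad\text{and}\qquad a^2\sum_{k\in\mathcal B}\Big(n_k\wedge\frac{n_k^2\epsilon^2}{s\vee d_k}\Big)\le c_0, \tag{6}
$$
*then every protocol in $\mathcal Q^{\rm full}$ and every estimator satisfy*
$$
\sup_{\theta\in[0,a]^d,\ \|\theta\|_0\le s}\mathbb E_\theta\|\hat\beta-\theta\|_2\ge\frac{a\sqrt s}{64}.
$$
*If $d_k>s\vee n_k\epsilon^2$ for all $k\in\mathcal B$, the supremum may be restricted to $\theta\in\{0,a\}^d$.*

We apply this three times with $p=d_*$. In each case, sources outside $\mathcal A$ have a standard Gaussian design, standard Gaussian noise and a fixed parameter $\gamma e_1$. Taking $\gamma$ large places them further than $h$ from the target and ensures (4).

**Case (a).** Give the target the law $P_\theta$ and the sources in $\mathcal A$ the law $P_0$. Take $\mathcal B=\{0\}$ and $sa^2=c_0\{1\wedge h\wedge\Phi_\epsilon(\{0\},s)\}^2$. These models belong to $\mathcal P(\mathcal A,h)$ and satisfy (6). The risk is therefore $\gtrsim1\wedge h\wedge\Psi_\epsilon(\{0\})$, a bound that is trivial if $h=0$.

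**Case (b).** Give every site in $\mathcal B=\mathcal A_0$ the law $P_\theta$. Taking $sa^2=c_0\{1\wedge\Phi_\epsilon(\mathcal A_0,s)\}^2$ shows that the risk is $\gtrsim1\wedge\Phi_\epsilon(\mathcal A_0,s)$.

**Case (c).** Keep the configuration of (b), write $\Psi=\Psi_\epsilon(\mathcal A_0)$, and set
$$
\nu=\frac{4s}{\Psi^2},\qquad a^2=\frac{c(1\wedge\Psi^2)}{s\lambda}.
$$
By (2), $\Phi_\epsilon(\mathcal B_\nu,s)\ge\Psi/2$. The sites in $\mathcal B_\nu$ thus contribute at most $\nu$ to the sum in (6).

The remaining sites have $a^2n_k\lambda\le4c$, so $d_k\ge d_*/2$ for small $c$. Their contribution is at most
$$
2\sum_{k\in\mathcal B\setminus\mathcal B_\nu}\Big(n_k\wedge\frac{n_k^2\epsilon^2}{d_*}\Big)\le2\nu .
$$
If $d_*=d$, this inequality follows from $\Phi_\epsilon(\mathcal B,d)\ge\Psi$. Otherwise $d_*\ge N\epsilon^2$, and it follows from $\sum_{k\in\mathcal B\setminus\mathcal B_\nu}n_k^2\le\nu N$.

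Since $3\nu a^2\le12c$, condition (6) holds for small $c$. The risk is then $\gtrsim(1\wedge\Psi)/\sqrt\lambda$. Adding the three bounds proves the theorem. ∎

#### A.1.3 Proof of Corollary 3

The lower bound follows from Theorem 2, because
$$
\mathcal R^*\le\{1\wedge\Psi_\epsilon(\{0\})\wedge h\}+\{1\wedge\Psi_\epsilon(\mathcal A_0)\}.
$$
For the upper bound, the infimum defining $\mathfrak M$ allows the protocol to depend on $(\mathcal A,h)$. Take $\eta=1/N$. Run the tuned version on $\mathcal A_0$ if $h+r(\mathcal A_0)\le1\wedge r_0$, and on $\{0\}$ otherwise. Every participating site has $\|\beta^{(k)}\|_2\le2L$, so Proposition 6 bounds the expected error by a constant times
$$
\big[1\wedge r_0\wedge\{h+r(\mathcal A_0)\}\big]+1/N .
$$
Finally, $\Psi_{\tilde\epsilon}\le(\epsilon/\tilde\epsilon)\Psi_\epsilon$ and $\mathcal R^*\ge N^{-1/2}$. ∎

### A.2 Auxiliary results

#### A.2.1 Proof of Proposition 6

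**Lemma 8.** *Let $|S|\le m\le d$ and $F(v)=\mathrm{ST}_S(v,|v|_{(m+1)})$. Then $\|F(u)-F(v)\|_2\le2\sqrt{3m}\,\|u-v\|_\infty$.*

*Proof.* The two thresholds differ by at most $\|u-v\|_\infty$. Soft thresholding is 1-Lipschitz in both its argument and its threshold, so each coordinate changes by at most $2\|u-v\|_\infty$. Each output has at most $m$ non-zero entries outside $S$. Their difference therefore has at most $3m$ non-zero entries. ∎

**Lemma 9** (after Jain et al., 2014). *If $\|\beta\|_0\le s<s'$, then $\|H_{s'}(v)-\beta\|_2\le(1+\sqrt{s/s'})\|v-\beta\|_{(2s')}$.*

*Proof.* This is immediate if $s'\ge d$. Otherwise, let $I$ be the union of the retained indices and $\operatorname{supp}(\beta)$, so $|I|\le s+s'$. The quantity $\|H_{s'}(v)-v_I\|_2^2$ is the sum of the $|I|-s'$ smallest values of $v_j^2$, $j\in I$. The quantity $\|v_I-\beta\|_2^2$ is at least the sum of the $|I|-s$ smallest. The first is thus at most $(|I|-s')/(|I|-s)\le s/s'$ times the second. The triangle inequality finishes the proof. ∎

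We now prove the proposition. Write $u_+=\sum_{k\in\mathcal B}u_k$, $\Delta=\max_{k\in\mathcal B}\Delta_k$ and $x_t=\|\beta^t-\beta\|_2$. Since $x_T\le2L$ and $\Phi_{\tilde\epsilon}(\mathcal B,m)=\sqrt{s/u_+}$, we may assume $u_+\ge\ell$.

**Step 1: concentration.** Condition on the rounds before $t$. Since $\|\beta^t\|_2\le L$, each coordinate of $X(X^\top\beta^t-Y)$ is a product of two sub-Gaussian variables and has $\psi_1$ norm at most $L^2(L+B+1)$. The mean of this vector is $\Sigma_k(\beta^t-\beta^{(k)})$. Let $z_k$ be the unclipped batch average minus this mean.

From $b_k^t\ge n_k/(32\iota_t)$ and the definition of $u_k$,
$$
\sum_k\frac{w_k^2}{b_k^t}\le\max_k\frac{w_k}{b_k^t}\le\frac{32\iota_t}{u_+},\qquad \sum_k(w_k\sigma_k^t)^2\lesssim\frac{\iota_t^2}{u_+}.
$$
Apply Bernstein's inequality and the Gaussian tail bound, with a union bound over $O(Nd)$ events. For sufficiently large $C_1,C_2$, with probability at least $1-\eta/4$ no clipping occurs and, in every round,
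$$
\max_k\|z_k\|_\infty\le C_2\iota_t\sqrt{\frac{\ell}{\underline n}},\qquad
\Big\|\sum_kw_k(z_k+\sigma_k^tW_k^t)\Big\|_\infty\lesssim\iota_t\sqrt{\frac{\ell}{u_+}}. \tag{7}
$$
We work on this event.

**Step 2: the update without soft thresholding.** Put $\bar G=\sum_kw_k(g_k+\sigma_k^tW_k^t)$ and $\bar v=\beta^t-\bar G/L$. With $\bar\Sigma=\sum_kw_k\Sigma_k$,
$$
\bar v-\beta=\Big(I-\frac{\bar\Sigma}{L}\Big)(\beta^t-\beta)+\frac1L\sum_kw_k\big\{\Sigma_k(\beta^{(k)}-\beta)-z_k-\sigma_k^tW_k^t\big\}.
$$
Hence
$$
\|\bar v-\beta\|_{(2s')}\le(1-L^{-2})x_t+C\Delta+C\iota_t\sqrt{s\ell/u_+}. \tag{8}
$$

**Step 3: the effect of soft thresholding.** Put $G=\sum_kw_kZ_k^t$, $G'=\mathrm{ST}_{S^t}(G,\tau_t)$ and $v=\beta^t-G'/L$. If $m=d$, then $v=\bar v$.

Suppose that $m<d$. By (7),
$$
|g_k|_{(m+1)}\le\frac{\|g_k\|_{(m)}}{\sqrt m}\le\varrho_t+\tau_t,\qquad\text{where }\ \varrho_t=\frac{Lx_t}{\sqrt m}+\frac{\Delta}{\sqrt s}.
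$$
On $S^t$ we have $G'=G=\bar G$. Off $S^t$ we have $|G_j-\bar G_j|\le\varrho_t+\tau_t$, and therefore
$$
|G'_j|\le|\bar G_j|+\varrho_t,\qquad |G'_j-\bar G_j|\le\varrho_t+2\tau_t .
$$
Use the first inequality when $\beta_j=0$ and the second otherwise. For every $j$ this gives
$$
|v_j-\beta_j|\le|\bar v_j-\beta_j|+L^{-1}\big(\varrho_t+2\tau_t\mathbf 1\{j\in\operatorname{supp}(\beta)\setminus S^t\}\big).
$$
Each coefficient of magnitude at least $\mu$ that is missing from $S^t$ contributes at least $\mu^2$ to $x_t^2$. Thus $|\operatorname{supp}(\beta)\setminus S^t|\le s_\mu+x_t^2/\mu^2$. Both $\sqrt{2s'/m}$ and $2\tau_t/(L\mu)$ are at most $1/(16L^2)$, so
$$
\|v-\beta\|_{(2s')}\le\|\bar v-\beta\|_{(2s')}+\frac{x_t}{8L^2}+C\Delta+C\tau_t\sqrt{s_\mu}. \tag{9}
$$

**Step 4: iteration.** Projection by $\Pi_L$ does not increase the distance to $\beta$. Combine (8), (9) and Lemma 9, where $\sqrt{s/s'}\le1/(2L^2)$. We obtain
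$$
x_{t+1}\le\Big(1-\frac1{4L^2}\Big)x_t+C(T-t)^2E,
$$
where $E$ is the right-hand side in the proposition. The series $\sum_{i\ge1}i^2\{1-1/(4L^2)\}^{i-1}$ converges, so $x_T\lesssim N^{-1/2}+E\lesssim E$.

The statement for the tuned version follows from $m_0\lesssim s$ and $s_\mu\le s$. ∎

#### A.2.2 Proof of Proposition 7

In the next two lemmas all records are independent, and the protocol belongs to $\mathcal Q^{\rm full}$.

**Lemma 10.** *The data sets $D_0,\dots,D_K$ are conditionally independent given $Z$. Consequently, if $F_k(D_k)$ are centred and square integrable, possibly complex-valued, then the variables $\mathbb E[F_k\mid Z]$ are orthogonal.*

*Proof.* Suppose that the data sets are independent given the history, and that site $k$ speaks next. Given the history, the pair consisting of $D_k$ and the new message is independent of the other data sets. Conditioning on that message therefore preserves independence. Induction proves the first claim. For $k\ne k'$, it follows that
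$$
\mathbb E\big\{\mathbb E[F_k\mid Z]\,\overline{\mathbb E[F_{k'}\mid Z]}\big\}=\mathbb E[F_k\overline{F_{k'}}]=0 .\qquad ∎
$$

**Lemma 11.** *Let $\mathcal F_i$ be generated by the first $i$ records of one site. Let $V_1,\dots,V_n\in\mathbb R^{p'}$ be martingale differences for this filtration, let $\kappa_i$ be $\mathcal F_{i-1}$-measurable, and let $q\ge2$. Suppose that, given $\mathcal F_{i-1}$, the covariance of $V_i$ is at most $\kappa_i^2I$ and each coordinate has $L^{2q}$ norm at most $\kappa_i$. If $p'\delta^{1-1/q}\le2\epsilon^2$, then*
$$
\mathbb E\Big\|\mathbb E\Big[\sum_{i=1}^nV_i\Bigm|Z\Big]\Big\|_2^2\le20n^2\epsilon^2\max_i\mathbb E\kappa_i^2 .
$$

*Proof.* First work conditionally on $\mathcal F_{i-1}$. Let $W$ be record $i$, so that $V_i=V(W)$. Let $W'$ be a copy of $W$ independent of $(W,Z)$. Integrate the privacy inequality over the other records and over the replacement record. For every measurable $E$ this gives
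$$
\mathbb P\{(W,Z)\in E\}\le e^\epsilon\,\mathbb P\{(W',Z)\in E\}+\delta,
$$
and the same holds with $W$ and $W'$ exchanged.

Put $y(Z)=\mathbb E[V(W)\mid Z]$, $A=\mathbb E\|y(Z)\|_2^2$, $G=\langle y(Z),V(W)\rangle$ and $G'=\langle y(Z),V(W')\rangle$. Then
$$
\mathbb EG=A,\qquad\mathbb EG'=0,\qquad\mathbb E(G')^2\le\kappa_i^2A .
$$
By the Cauchy–Schwarz, Jensen and Minkowski inequalities, $G$ and $G'$ have $L^q$ norm at most $\gamma=p'\kappa_i^2$. Let $\delta_t=\delta\wedge(\gamma/t)^q$. Privacy and Markov's inequality give, for $t>0$,
$$
\mathbb P(G>t)\le e^\epsilon\mathbb P(G'>t)+\delta_t,\qquad \mathbb P(G<-t)\ge e^{-\epsilon}\mathbb P(G'<-t)-\delta_t .
$$
Since $\int_0^\infty\delta_t\,dt\le2\gamma\delta^{1-1/q}$, integration yields
$$
A\le\sinh(\epsilon)\,\mathbb E|G'|+4\gamma\delta^{1-1/q}\le2\epsilon\kappa_i\sqrt A+8\epsilon^2\kappa_i^2 .
$$
Hence $A\le20\epsilon^2\kappa_i^2$.

Removing the conditioning and using Jensen's inequality, we get $\mathbb E\|\mathbb E[V_i\mid Z]\|_2^2\le20\epsilon^2\mathbb E\kappa_i^2$. Minkowski's inequality over $i$ completes the proof. ∎

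We now prove the proposition. Take $q=1+1/\omega$, so that Lemma 11 applies whenever $p'\le2p$. Split the sites into
$$
\mathcal S=\{k\in\mathcal B:d_k>s\vee n_k\epsilon^2\},\qquad\mathcal T=\mathcal B\setminus\mathcal S .
$$
The summand in (6) equals $n_k^2\epsilon^2/d_k$ on $\mathcal S$ and $n_k\wedge(n_k^2\epsilon^2/s)$ on $\mathcal T$. Empty products below equal one, and the constants $C$ do not depend on $c_0$.

**Step 1: likelihood ratios.** Fix an $s$-sparse $\theta\in[0,a]^d$, and put $v=1-\|\theta\|_2^2\ge3/4$. Under $P_\theta$, the residual $\zeta=(Y-X^\top\theta)/\sqrt v$ is standard normal and independent of $X$. For $j\in[p]\setminus\operatorname{supp}(\theta)$ and $\rho=t/\sqrt v$,
$$
\frac{dP_{\theta+te_j}}{dP_\theta}=\Lambda_\rho(\zeta,X_j),\qquad
\Lambda_\rho(z,x)=\frac{1}{\sqrt{1-\rho^2}}\exp\Big\{\frac{2\rho zx-\rho^2(z^2+x^2)}{2(1-\rho^2)}\Big\}.
$$
We also use this formula for small complex $\rho$, which will give bounds uniform in $t$.

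The variable $W=\log\Lambda_\rho(\zeta,X_j)$ satisfies $|W|\le C|\rho|(1+\zeta^2+X_j^2)$ and $|\mathbb EW|\le C|\rho|^2$. Use $e^x\le1+x+x^2e^{|x|}$ and $|e^W-1|\le|W|e^{|W|}$. There are then constants $c',C'$ such that, for $\alpha\ge1$ and $\alpha|\rho|\le c'$,
$$
\mathbb E_\theta|\Lambda_\rho|^\alpha\le\exp(C'\alpha^2|\rho|^2),\qquad \|\Lambda_\rho-1\|_{L^{2q}}\le C'|\rho| . \tag{10}
$$
For real $\rho$, symmetry in $(z,x)$ gives $\mathbb E_\theta[\Lambda_\rho(\zeta,X_j)\mid\zeta]=1$. By analyticity, this also holds for small complex $\rho$. Given $\zeta$, the variables $\Lambda_\rho(\zeta,X_j)-1$ are therefore centred and independent across $j$.

Let $\Lambda_{kj}^i(t)$ be the product of these ratios over the first $i$ records of site $k$. Using a regular conditional distribution, define
$$
f_{kj}(t)=\mathbb E_\theta[\Lambda_{kj}^{n_k}(t)\mid Z].
$$
For small $c_0$, the bound on $|W|$ gives an integrable envelope on $|t|<3a$. Almost surely, $f_{kj}$ is therefore holomorphic on this disc and may be differentiated under the expectation. It is positive for real $t$, and $f_{kj}(0)=1$. By Lemma 10, the likelihood ratio of the transcript under $\theta+te_j$ against $\theta$ is
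$$
f_j(t)=\prod_{k\in\mathcal B}f_{kj}(t).
$$

**Step 2: the sites in $\mathcal S$.** Fix $k\in\mathcal S$ and $|t|=2a$, so $|\rho|\le3a$. Consider the martingale differences
$$
V_i=\big(\Lambda_{kj}^i(t)-\Lambda_{kj}^{i-1}(t)\big)_{j\in[p]\setminus\operatorname{supp}(\theta)},
$$
viewed as real vectors of dimension at most $2p$. By Step 1, their conditional covariance is block diagonal, with one $2\times2$ block for each $j$. By (10), Lemma 11 applies with $\kappa_i=3C'a\max_j|\Lambda_{kj}^{i-1}(t)|$.

Set
$$
C_0=\frac6{c'}+6C'c',\qquad\alpha=\frac{c'}{3a}\sqrt{\frac{\lambda}{n_k}}.
$$
Since $n_k\ge\lambda$, we have $\alpha|\rho|\le c'$. Since $d_k>1$, we have $C_0a\sqrt{n_k\lambda}<\lambda$, which gives $\alpha\ge2$. Thus (10) implies
$$
\mathbb E_\theta\max_j|\Lambda_{kj}^{i-1}(t)|^2\le\big\{p\exp(9C'n_k\alpha^2a^2)\big\}^{2/\alpha}\le\exp(C_0a\sqrt{n_k\lambda})=\frac{p}{d_k}.
$$
Lemma 11 now gives
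$$
\sum_{j\in[p]\setminus\operatorname{supp}(\theta)}\mathbb E_\theta|f_{kj}(t)-1|^2\le Cp\,\frac{a^2n_k^2\epsilon^2}{d_k}. \tag{11}
$$

Define
$$
\Gamma_j=\sup_{0\le t\le a}\Big[\Big\{\sum_{k\in\mathcal S}(f_{kj}(t)-1)\Big\}^2+\sum_{k\in\mathcal S}(f_{kj}(t)-1)^2\Big],\qquad\gamma_j(\theta)=\mathbb E_\theta\Gamma_j .
$$
For a function $F$ holomorphic on $|t|<3a$, Cauchy's formula bounds $\sup_{|t|\le a}|F(t)|^2$ by four times the average of $|F|^2$ on $|t|=2a$. Apply this to each square in $\Gamma_j$. On the circle, the cross terms have mean zero by Lemma 10. Using (11) and (6), we obtain
$$
\sum_{j\in[p]\setminus\operatorname{supp}(\theta)}\gamma_j(\theta)\le Cc_0\,p. \tag{12}
$$
If $\Gamma_j\le1/16$, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/4$ gives
$$
\prod_{k\in\mathcal S}f_{kj}(t)\ge e^{-5/16}>\frac12\qquad\text{for all }t\in[0,a]. \tag{13}
$$

**Step 3: the sites in $\mathcal T$.** The score of one record at $\theta$ is
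$$
\frac{\zeta X}{\sqrt v}+\frac{(1-\zeta^2)\theta}{v}.
$$
Its covariance is $I/v+2\theta\theta^\top/v^2\preceq3I$, and its coordinates have bounded $L^{2q}$ norms. Let $\mathsf S_{kj}(\theta)$ be coordinate $j$ of the total score at site $k$, and put
$$
\mathcal I_j(\theta)=\sum_{k\in\mathcal T}\mathbb E_\theta\big(\mathbb E_\theta[\mathsf S_{kj}(\theta)\mid Z]\big)^2 .
$$
Let $J$ be any set of $s$ coordinates. Site $k$ contributes at most $3sn_k$ to $\sum_{j\in J}\mathcal I_j(\theta)$ by Jensen's inequality, and at most $Cn_k^2\epsilon^2$ by Lemma 11. Hence, by (6),
$$
a^2\sum_{j\in J}\mathcal I_j(\theta)\le Cc_0\,s. \tag{14}
$$

Now let $\|\theta\|_0\le s-1$ and $j\in[p]\setminus\operatorname{supp}(\theta)$. Define
$$
g_j(t)=\prod_{k\in\mathcal T}f_{kj}(t),\qquad\Xi_j=a\int_0^af_j(t)\Big\{\frac{g_j'(t)}{g_j(t)}\Big\}^2dt .
$$
Bayes' formula and Lemma 10 give
$$
\frac{f_{kj}'(t)}{f_{kj}(t)}=\mathbb E_{\theta+te_j}[\mathsf S_{kj}(\theta+te_j)\mid Z].
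$$
These variables are orthogonal under $\theta+te_j$, again by Lemma 10. Changing measure by $f_j(t)$, we find
$$
\mathbb E_\theta\Xi_j=a\int_0^a\mathcal I_j(\theta+te_j)\,dt. \tag{15}
$$

**Step 4: combining the two groups.** Let $\mathcal E_j(\theta)=\{\Gamma_j\le1/16,\ \Xi_j\le1/2\}$. On this event, (13) gives $g_j\le2f_j$ throughout $[0,a]$. For $u\in[0,a]$, the Cauchy–Schwarz inequality then yields
$$
\big(\sqrt{g_j(u)}-1\big)^2\le\frac a4\int_0^ag_j(t)\Big\{\frac{g_j'(t)}{g_j(t)}\Big\}^2dt\le\frac{\Xi_j}{2}\le\frac14 .
$$
Therefore
$$
f_j(u)\ge1/8\quad\text{for all }u\in[0,a],\ \text{on }\mathcal E_j(\theta). \tag{16}
$$

**Step 5: averaging over a sparse prior.** Choose disjoint blocks $I_1,\dots,I_s\subseteq[p]$, each of size $p_0=\lfloor p/s\rfloor\ge p/(2s)$. Let $J_l$ be uniform on $I_l$. Let $U_l$ be zero with probability $1/2$ and otherwise uniform on $(0,a)$. Take all these variables independent, and set
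$$
\theta=\sum_{l=1}^sU_le_{J_l},\qquad\theta^{-l}=\theta-U_le_{J_l}.
$$
Write $\mathbf E$ for expectation over this prior.

The vector $\theta^{-l}$ is independent of $(J_l,U_l)$ and has the law of $\theta$ given $U_l=0$. When $U_l=0$, the block $I_l$ misses the support of $\theta$. By (12),
$$
\sum_l\mathbf E\,\gamma_{J_l}(\theta^{-l})=\frac2{p_0}\,\mathbf E\sum_{l:U_l=0}\ \sum_{j\in I_l}\gamma_j(\theta)\le Cc_0\,s .
$$
By (15) and (14),
$$
\sum_l\mathbf E\,\mathbb E_{\theta^{-l}}\Xi_{J_l}=a^2\sum_l\mathbf E[\mathcal I_{J_l}(\theta)\mid U_l\ne0]\le2a^2\,\mathbf E\sum_l\mathcal I_{J_l}(\theta)\le Cc_0\,s .
$$
For sufficiently small $c_0$, Markov's inequality gives
$$
\sum_l\mathbf E\,\mathbb P_{\theta^{-l}}\{\mathcal E_{J_l}(\theta^{-l})\}\ge s/2. \tag{17}
$$

Condition on $\theta^{-l}$ and $J_l=j$. By (16) and $|\hat\beta_j|+|\hat\beta_j-u|\ge u$, the conditional expectation of $|\hat\beta_j-U_l|$ is
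$$
\frac1{2a}\int_0^a\mathbb E_{\theta^{-l}}\big\{|\hat\beta_j|+f_j(u)|\hat\beta_j-u|\big\}\,du\ \ge\ \frac a{32}\,\mathbb P_{\theta^{-l}}\{\mathcal E_j(\theta^{-l})\}.
$$
Since $\|\hat\beta-\theta\|_2\ge s^{-1/2}\sum_l|\hat\beta_{J_l}-U_l|$, (17) shows that the Bayes risk is at least $a\sqrt s/64$.

If $\mathcal T$ is empty, then $\Xi_j=0$ and (15) is not needed. The same argument works with $U_l$ uniform on $\{0,a\}$, which proves the last assertion. ∎

## B Technical Details of Section 3

### B.1 Proof of Theorem 4

Privacy and detection are as in Theorem 1. In the final run, $\underline n\ge n_0/L$ and $T\lesssim\ell$. Hence $\mu\le C_5\ell^{3/2}/\sqrt{n_0}$ for a suitable $C_5$, and $s_\mu\le s_{\rm w}$. Since $m_0\lesssim s$, Proposition 6 replaces (5) by
$$
\|\hat\beta-\beta\|_2\lesssim\max_{k\in\hat{\mathcal A}\cup\{0\}}\Delta_k+\sqrt\ell\,\Phi_{\tilde\epsilon}(\hat{\mathcal A}\cup\{0\},s)+\sqrt{\frac{s_{\rm w}\ell}{n_0}}\lesssim r_0 .
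$$
If $h\le1\wedge r_0$, then $\hat{\mathcal A}=\mathcal A$ and the claim follows. Otherwise the bound $\|\hat\beta-\beta\|_2\lesssim1\wedge r_0$ suffices. ∎

### B.2 Proof of Theorem 5

For the upper bound take $\eta=1/N$, so that $\ell\le3\log d$. The condition on $N\epsilon^2$ gives
$$
\Phi_{\tilde\epsilon}(\mathcal A_0,s)^2\le\frac sN+\frac sn\cdot\frac{s\ell^2\log(2/\delta)}{N\epsilon^2}\le\frac{10s}{n}.
$$
Proposition 6 with input $(\mathcal A_0,m_0)$ then bounds the expected error by a constant times $\sqrt{s\log(d)/n}$.

For the lower bound apply Proposition 7 with $\mathcal B=\mathcal A_0$, $p=d$ and $a=c\sqrt{\log(d)/n}$. Put $\gamma=\omega/(2+2\omega)$, so that $N\le d^{1-2\gamma}$. Since $d\ge3$, we have $\lambda\le2\log d$. For small $c$,
$$
d_k\ge d^{1-\gamma}\ge Nd^\gamma>s\vee n\epsilon^2 .
$$
The two quantities in (6) are at most $c^2$ and $c^2d^{-\gamma}\log d\le c^2/\gamma$, respectively. Thus (6) holds for small $c$, and the last assertion of Proposition 7 gives the result. ∎
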